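\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,framed}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ls}{{\ell^\star}}
\newcommand{\etal}{\emph{et al.}}
\allowdisplaybreaks
\begin{document}
\title{Space-Optimal Single-Pass PTAS for Binary $\ell_0$-Low Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a single-pass PTAS that finds the right factor of a binary $\ell_0$-rank-$r$ approximation of an $n\times d$ matrix, for any inner product, in $O(rd/\eps^2)+\poly(2^r,1/\eps,\log nd)$ bits. The previous bound, obtained from coresets, is $\tilde O(2^rd/\eps^4)$ words. We prove that the leading term is optimal up to a constant factor and that the additive term must be exponential in $r$ in general. Over $\F_2$ we make the additive term polynomial in $r$. For constrained binary $k$-means with at most $2^\rho$ tuples per relation, we show that the optimal leading term is $\Theta(\rho d/\eps^2)$ bits.
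\end{abstract}

\section{Introduction}

A low rank approximation summarises a large matrix by two thin factors. When the rows of the matrix arrive in a stream, one would like to compute the right factor in little more memory than is needed to write it down. We study this question for the following problem of Ban \etal~\cite{ban}, which includes factorisation over $\F_2$ and over the Boolean semiring.

\begin{quote}
\underline{\it Generalised binary $\ell_0$-rank-$r$}: The input is $A\in\{0,1\}^{n\times d}$ and a function $\langle\cdot,\cdot\rangle:\{0,1\}^r\times\{0,1\}^r\to\{0,1\}$. Choose $U\in\{0,1\}^{n\times r}$ and $V\in\{0,1\}^{r\times d}$ to minimise the number of pairs $(i,j)$ with $A_{ij}\ne\langle U_i,V^j\rangle$.
\end{quote}
Throughout, $M_i$ is the $i$th row of a matrix $M$, $M^j$ is its $j$th column, and $|M|$ is its number of non-zero entries. Hamming distance is denoted by $\ham$, and logarithms are binary. Fomin \etal~\cite{fomin} and Ban \etal~\cite{ban} treat the above problem as a special case of a clustering problem.

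\begin{quote}
\underline{\it Constrained binary $k$-means}: The input is a multiset $X$ of $n$ points of $\{0,1\}^d$ and non-empty relations $R_1,\dots,R_d\subseteq\{0,1\}^k$. Choose centers $C=(c_1,\dots,c_k)$ with $(c_1[j],\dots,c_k[j])\in R_j$ for all $j$ to minimise $\Phi(C,X)=\sum_{x\in X}\min_a\ham(x,c_a)$.
\end{quote}
We let $\rho$ be the least positive integer with $|R_j|\le2^\rho$ for all $j$. The unconstrained problem, \emph{binary $k$-means}, has $\rho=k$. The rank-$r$ problem is the case where $X$ consists of the rows of $A$, the centers are indexed by $x\in\{0,1\}^r$, and
\begin{equation}\label{eq:reduction}
R_j=\big\{(\langle x,y\rangle)_{x\in\{0,1\}^r}:y\in\{0,1\}^r\big\},\qquad\text{so that }k=2^r\text{ and }\rho\le r.
\end{equation}

In the streaming model, the rows (points) arrive one at a time in an arbitrary order. The parameters and the relations, or the inner product, are given in advance and are read-only. All other storage is counted, including random bits. Algorithms must succeed with probability at least $3/4$.

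Bhattacharya, Goyal, Jaiswal and Kumar~\cite{bgjk} find $(1+\eps)$-approximate centers in three passes, with space and per-item time $O(d(\log n)^k2^{\tilde O(k^2/\eps^2)})$. By (\ref{eq:reduction}) this gives $V$ in three passes and $U$ in a fourth. They ask whether one pass and logarithmic space suffice.

\paragraph{Comparison with coresets}
A $k$-means coreset preserves the cost of every center set, so it also serves for constrained centers. Velingker \etal~\cite{vvwz} use coresets in this way for binary matrix factorisation. A coreset can be maintained in one pass in $\tilde O(kd/\eps^4)$ words~\cite{cwwz,wwxz}, and other constructions trade powers of $1/\eps$ for powers of $k$. So a single pass is known to be enough, and what remains is the amount of memory. A coreset has at least $k=2^r$ points in general, although $V$ has only $rd$ bits. We remove this exponential gap and determine the leading term up to a constant. The table gives the cost of finding $V$. For each algorithm, one further pass produces $U$.

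\begin{center}
\begin{tabular}{l|c|l}
 & Passes & Space\\\hline
Bhattacharya \etal~\cite{bgjk} & 3 & $O(d(\log n)^{2^r}2^{\tilde O(4^r/\eps^2)})$\\
Coresets~\cite{cwwz,wwxz} & 1 & $\tilde O(2^rd/\eps^4)$ words\\
Theorem~\ref{thm:rank}, any inner product & 1 & $O(rd/\eps^2)+\poly(2^r,1/\eps,\log nd)$ bits\\
Theorem~\ref{thm:rank}, over $\F_2$ & 1 & $O(rd/\eps^2)+\poly(r,1/\eps,\log nd)$ bits\\
Theorem~\ref{thm:lower}, lower bound & 1 & $\Omega(rd/\eps^2)$ bits
\end{tabular}
\end{center}

\paragraph{Good factors from random parities}
Our algorithm stores no sample of the rows. It addresses the following linear problem, in which all matrix arithmetic is over $\F_2$. We are given non-empty sets $Q_1,\dots,Q_d\subseteq\F_2^q$ of size at most $2^\rho$, where $1\le\rho\le q$. Call $V\in\F_2^{q\times d}$ \emph{feasible} if $V^j\in Q_j$ for all $j$. We want a short list of feasible matrices, one of which nearly minimises $|A+UV|$ for a fixed but \emph{unknown} $U\in\F_2^{n\times q}$. For clustering, $U$ will be the indicator matrix of an optimal partition.

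Let $\delta=\eps/C_0$ for a sufficiently large constant $C_0$, and put
\[
m=\lceil\rho/\delta^2\rceil,\quad L=\lceil\log(4nd^2)\rceil,\quad\beta=4000,\quad w=\lceil\log(2\beta q(q+2)m^3/\delta^3)\rceil.
\]
The sketching matrix $S$ has $n$ columns and a row $(s,\ell)$ for each \emph{repetition} $s\in[m]$ and \emph{level} $\ell\in[L]$. Its entries are independent bits, and an entry at level $\ell$ is $1$ with probability
\[
p_\ell=(1-e^{-d/2^\ell})/2\le d/2^{\ell+1}.
\]
We write $M[\ell]$ for the $m$ rows of $M$ at level $\ell$. For a column $z=(z_{s,\ell})$ and an integer $0\le f\le L$, define
\[
h_{f,s}(z)=\max\big(\{f\}\cup\{\ell>f:z_{s,\ell}=1\}\big),\qquad
\bar h_f(z)=\frac1m\sum_sh_{f,s}(z),
\]
\[
\nu_f(z)=\sum_{\ell>f}2^{(\ell-f)/2}\,|z[\ell]|.
\]
These depend only on the levels above $f$. The mean height $\bar h_f(Sx)$ estimates the logarithm of the weight of $x$. If we knew $SU$, we could therefore choose each column of $V$ by minimising the mean height of $SA^j+SUb$ over $b\in Q_j$. This is a choice among only $2^\rho$ options, which is why $O(\rho/\eps^2)$ repetitions suffice.

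\paragraph{Storing and guessing the sketch}
Two difficulties remain. The matrix $SA$ has $mLd$ bits, which is a factor $L$ too many, and $SU$ has $2^{qmL}$ possible values. One device deals with both. We discard the levels up to a threshold $\lambda$ and store the rest of $SA$ in the form $GV+F$, where $V$ is feasible and $F$ thins out geometrically with the level. Call $F$ \emph{$\lambda$-sparse} if
\begin{enumerate}
\item[(a)] $\sum_j\nu_\lambda(F^j)\le\beta md$, and
\item[(b)] every row of $F$ at a level $\ell>\lambda$ has weight at most $\beta m^3d\,2^{\lambda-\ell}$.
\end{enumerate}
Condition (a) lets us store $F$ in $O(md)$ bits. Condition (b) will imply that $G$ nearly determines the part of $SU$ that matters. To make this precise, let $H$ be a matrix with at most $q+1$ columns, defined on the levels above $\lambda$. A \emph{$\lambda$-guess for $H$} is a triple $(P,f,\Gamma)$, where $P\in\F_2^{q\times q}$ is invertible, $f\in\{\lambda,\dots,L\}^q$, and each of the $q$ columns $\Gamma^a$ is
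\begin{itemize}
\item zero on the levels $\lambda<\ell\le f_a$,
\item arbitrary on the levels $f_a<\ell\le f_a+w$, and
\item equal to some vector in the column span of $H$ on the levels $\ell>f_a+w$.
\end{itemize}
The matrix $\Gamma P$ stands in for $SU$. For $b\in\F_2^q$, the \emph{floor} of $b$ under this guess is $g(b)=\max(\{\lambda\}\cup\{f_a:(Pb)_a=1\})$. In the algorithm below, ties are broken by a fixed order on $Q_j$.

\begin{framed}\noindent
{\tt GoodFactors}$(A,Q_1,\dots,Q_d,\eps)$\\
\hspace*{1.5em}{\bf Output}: a list of feasible matrices, produced one at a time\\
(1) $\lambda\leftarrow0$; $G\leftarrow0$; $F\leftarrow0$; $V\leftarrow$ any feasible matrix\\
(2) For each arriving row $A_i$:\\
(3)\hspace*{1.5em} $H\leftarrow[\,G\mid S^i\,]$ on the levels above $\lambda$; $W\leftarrow V$ with the row $A_i$ appended;\\
\hspace*{3.1em} let $Z$ denote $HW+F$\\
(4)\hspace*{1.5em} For each $\lambda$-guess $(P,f,\Gamma)$ for $H$:\\
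(5)\hspace*{3em} let column $j$ of $V'$ be $\arg\min_{b\in Q_j}\nu_\lambda(Z^j+\Gamma Pb)$, for all $j$\\
(6)\hspace*{3em} if $F'=Z+\Gamma PV'$ is $\lambda$-sparse:\\
\hspace*{6em} $(G,V,F)\leftarrow(\Gamma P,V',F')$ and proceed to the next row\\
(7)\hspace*{1.5em} $\lambda\leftarrow\lambda+1$; delete level $\lambda$ from $H$ and $F$; go to (4)\\
(8) Let $Z$ denote $GV+F$. For each $\mu\in\{\lambda,\dots,L\}$ and $\mu$-guess $(P,f,\Gamma)$ for $G$:\\
(9)\hspace*{1.5em} list the matrix whose column $j$ is $\arg\min_{b\in Q_j}\bar h_{g(b)}(Z^j+\Gamma Pb)$
\end{framed}

\noindent Let
\[
\Lambda(q,\rho)=(\log nd)^{q+O(1)}\cdot2^{O(q^2+q\rho\eps^{-2}\log(q/\eps))}.
\]

\begin{theorem}\label{thm:list}
Let $0<\eps\le1/2$. With $S$ generated from a pseudorandom seed, {\tt GoodFactors} uses $O(\rho d/\eps^2)+\poly(q,1/\eps,\log nd)$ bits and lists at most $\Lambda(q,\rho)$ matrices. Each row, and the final listing, takes time $d\cdot\Lambda(q,\rho)$. For every fixed $A$ and $U$, with probability at least $0.9$ some listed matrix $\hat V$ satisfies
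\[
|A+U\hat V|\le(1+\eps)\min_{V\ \mathrm{feasible}}|A+UV|.
\]
\end{theorem}

Section~\ref{sec:analysis} proves this theorem. Choosing from a short list is much cheaper than preserving the cost of all solutions. In Section~\ref{sec:select} we do it with a second sketch, built during the same pass, whose size depends on $d$ only polylogarithmically. This gives the main results.

\begin{theorem}[Main result for constrained binary $k$-means]\label{thm:means}
For $0<\eps\le1/2$, a $(1+\eps)$-approximate solution can be found in one pass with
\[
O(\rho d/\eps^2)+\poly(k,1/\eps,\log nd)
\]
bits. The per-item time and the post-processing time are $d\cdot\Lambda(k,\rho)$.
\end{theorem}

Since $\rho\le k$, for $d\le\poly(n)$ this time is at most $d(\log n)^{k+O(1)}2^{\tilde O(k^2/\eps^2)}$. That is the per-item bound of~\cite{bgjk} up to a fixed power of $\log n$.

\begin{theorem}[Main result for generalised binary $\ell_0$-rank-$r$ approximation]\label{thm:rank}
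For $0<\eps\le1/2$, the factor $V$ of a $(1+\eps)$-approximate solution can be found in one pass with the following resources. Times are per item and for post-processing.
\begin{enumerate}
\item[(i)] For any inner product: $O(rd/\eps^2)+\poly(2^r,1/\eps,\log nd)$ bits and time $d\cdot\Lambda(2^r,r)$.
\item[(ii)] Over $\F_2$: $O(rd/\eps^2)+\poly(r,1/\eps,\log nd)$ bits and time $d\cdot\Lambda(r,r)$.
\item[(iii)] Over $\F_2$, when $A$ is given by an arbitrary sequence of flips of single entries: $O(rd\,\eps^{-2}\log nd)+\poly(r,1/\eps,\log nd)$ bits and time $d\cdot\Lambda(r,r)$.
\end{enumerate}
In (i) and (ii), a second pass writes out $U$ row by row within the same space.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
(i) There is a constant $C$ such that the following holds for all $\rho\ge2$, $0<\eps\le1/2$ and $d\ge C(\rho/\eps^2)^3$. A one-pass algorithm needs $\Omega(\rho d/\eps^2)$ bits to output $(1+\eps)$-approximate centers for binary $\rho$-means, or the factor $V$ of a $(1+\eps)$-approximate rank-$\rho$ solution over $\F_2$. This holds already for $n=O(\rho^2/\eps^2)$ and $n=O(\rho2^\rho/\eps^2)$, respectively.

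(ii) For every $r\ge2$ there is an inner product for which finding $V$ in one pass, with any finite approximation factor, needs $\Omega(2^r)$ bits, even for $d=r$ and $n\le2^{r+1}$.
\end{theorem}

Binary $\rho$-means is a constrained $k$-means problem for every $k\ge\rho$: force the surplus centers to equal $c_1$. So for all $2\le\rho\le k$, the one-pass space complexity is $\Theta(\rho d/\eps^2)$ bits once $d$ exceeds a fixed polynomial in $k$, $1/\eps$ and $\log n$. For rank $r\ge2$ over $\F_2$ it is $\Theta(rd/\eps^2)$ bits once $d\ge\poly(r,1/\eps,\log n)$. Both statements assume that $n$ is at least as large as in Theorem~\ref{thm:lower}(i).

\subsection{Related work}

The first offline approximation schemes for both problems are in~\cite{ban,fomin}. Besides the coreset results above, El Ghazi \etal~\cite{eehs} give a one-pass scheme for $k$-median in Hamming space over general alphabets, with $(kd+k^2)\poly(1/\eps,\log n)$ space. They too use a coreset to choose among candidate solutions. Dexter \etal~\cite{ddwy} study Euclidean $k$-means under entrywise updates. Zhu \etal~\cite{zthh} prove space lower bounds for Euclidean sketches that preserve the cost of all center sets, whereas Theorem~\ref{thm:lower} concerns a single near-optimal output. Liu \etal~\cite{lnsw} prove streaming lower bounds of the latter kind for maximum cut.

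Several of our ingredients are borrowed. Sparse random parities were used to estimate Hamming distance by Kushilevitz, Ostrovsky and Rabani~\cite{kor}, and $\bar h$ is a version of the LogLog statistic~\cite{df}. Guessing the sketch of an unknown factor is due to Razenshteyn, Song and Woodruff~\cite{rsw}. The closest predecessor of our decoder is the offline $n\cdot d^{\poly(r/\eps)}$-time scheme of Ban \etal~\cite{ban} for finite fields, which guesses a distinct-elements sketch. Kane, Nelson and Woodruff~\cite{knw} store heights relative to a rising base level, and~\cite{cwwz,wwxz} encode a summary by its offsets from an approximate solution. Lines (3)--(6) follow the pattern of iterative compression~\cite{rsv}. The main new step in the algorithm is Lemma~\ref{lem:guess}, which lets us both recompress and decode a sketch using only its compressed form.

\section{Analysis of PTAS (Proof of Theorem~\ref{thm:list})}\label{sec:analysis}

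We assume that $S$ is truly random and freely accessible until the end of the section. The resource bounds hold for every $S$.

\begin{lemma}\label{lem:resources}
On the levels above $\lambda$, the matrix $Z$ is always the sketch of the rows read so far, and $F$ is always $\lambda$-sparse. The space, time and list size are as stated in Theorem~\ref{thm:list}.
\end{lemma}
\begin{proof}
Line (3) adds $S^iA_i$ to the represented matrix, and line (6) does not change it. Line (7) preserves sparsity, because raising $\lambda$ weakens both (a) and (b). If $\lambda=L$, no levels remain and line (6) succeeds, so the loop ends.

To store repetition $s$ of $F^j$, write $t=h_{\lambda,s}(F^j)-\lambda$ in unary, followed by the bits at levels $\lambda+1,\dots,\lambda+t$. This takes $2t+1$ bits. If $t\ge1$, the top bit contributes $2^{t/2}\ge t/2$ to $\nu_\lambda(F^j)$. So by (a), $F$ takes at most $(1+4\beta)md$ bits. A feasible matrix takes $\rho d$ bits, as a sequence of indices into the sets $Q_j$. The matrices $G,H$ and the current guess take $\poly(q,m,L)$ bits.

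The matrix $Z$ is never stored. Its columns are produced one at a time by scanning the stored data. One scan with $O(mL)$ counters tests whether $F'$ is sparse, and only then does a second scan write $F'$. Line (9) is also one scan. Finally, for each $\lambda$ there are at most $2^{q^2}((L+1)2^{mw}2^{q+1})^q$ guesses, and $w=O(\log(q/\eps))$.\qed
\end{proof}

Next we describe the estimator. Let $x\in\F_2^n$ and $u=d|x|$. The entries of $Sx$ are independent, and an entry at level $t$ is zero with probability $\pi_t(u)=(1+e^{-u/2^t})/2$. Hence $\E\,h_{f,s}(Sx)=\phi_f(u)$, where
\[
\phi_f(u)=f+\sum_{\ell=f+1}^L\Big(1-\prod_{t=\ell}^L\pi_t(u)\Big).
\]
This function is defined and non-decreasing for all real $u\ge0$.

\begin{lemma}\label{lem:height}
There are constants $c,C>0$ such that the following hold for integers $0\le f\le g\le L$, whenever the arguments of $\phi$ lie in $[0,2^L]$.
\begin{enumerate}
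\item[(i)] $\E\exp\big(\theta(\bar h_f(Sx)-\phi_f(d|x|))\big)\le e^{C\theta^2/m}$ for $|\theta|\le cm$.
\item[(ii)] If $f<L$, $\xi\ge0$ and $\phi_f(u')\le\phi_f(u)+\xi$, then $2^f+u'\le e^{22\xi}(2^f+u)$.
\item[(iii)] $\phi_g(u)\le\phi_f(u+2^g/\delta^2)+8\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For real $u\in[0,2^L]$, take independent bits that vanish with probabilities $\pi_t(u)$. Let $h$ be their height with floor $f$, and let $\tau=\log(2^f+u)$. We claim that
\begin{equation}\label{eq:tail}
\pr[|h-\tau|\ge v]\le3\cdot2^{-v/2}\qquad(v\ge0).
\end{equation}
We may assume $v>2$. For an integer $\ell>f$ we have $\pr[h\ge\ell]\le\sum_{t\ge\ell}u/2^{t+1}\le u/2^\ell$, so the upper tail is at most $2^{-v}$. If $u\le2^f$, then $h\ge\tau-1$ and the lower tail is empty. Otherwise $\tau\le1+\log u$, and $h\le\tau-v$ forces the bits at all levels in $(\tau-v,\log u]$ to vanish. There are at least $v-2$ such levels, and each bit vanishes with probability at most $(1+1/e)/2<2^{-1/2}$. This proves (\ref{eq:tail}).

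(i) By (\ref{eq:tail}), $h-\E h$ is sub-exponential with absolute constants. Thus $\E e^{\theta(h-\E h)}\le e^{C\theta^2}$ for $|\theta|\le c$. Apply this with $\theta/m$ to the $m$ independent repetitions.

(ii) Let $\ell$ be the least integer above $f$ with $2^\ell\ge u$. Then $\ell\le L$ and $2^\ell\le2(2^f+u)$. Also $\prod_{t>\ell}\pi_t(u)\ge1-u/2^{\ell+1}\ge1/2$. All terms in the derivative of $\phi_f$ are non-negative, so
\[
\phi_f'(u)\ge-\pi_\ell'(u)\prod_{t>\ell}\pi_t(u)\ge\frac{1}{e\,2^{\ell+2}}\ge\frac1{22(2^f+u)}.
\]
If $u'>u$, integrate from $u$ to $u'$. Otherwise there is nothing to prove.

(iii) Let $u'=u+2^g/\delta^2$, and let $h,\tau$ correspond to $u'$. Then $\tau\ge g+2\log(1/\delta)$. We have $\phi_g(u)\le\phi_g(u')=\E\max(h,g)$, and by (\ref{eq:tail})
\[
\E\max(h,g)-\phi_f(u')=\sum_{v\ge1}\pr[h\le g-v]\le3\delta\sum_{v\ge1}2^{-v/2}\le8\delta.
\]\qed
\end{proof}

Now fix $U$ and a feasible $V^\star$ minimising $|A+UV^\star|$. Put
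\[
E=A+UV^\star,\qquad\Delta=|E|,\qquad\ls=\lceil\log\max(1,\Delta)\rceil<L.
\]
Let $N_\ell$ be the integer $\sum_{s,i}S_{(s,\ell),i}|E_i|$, and let $\mathcal E$ be the event that $N_\ell\le101\,md\,2^{\ls-\ell}$ for all $\ell$.

\begin{lemma}\label{lem:event}
$\pr[\mathcal E]\ge0.98$.
\end{lemma}
\begin{proof}
Let $B=md\,2^{\ls}\ge md\Delta$. Call $(s,\ell,i)$ \emph{big} if $2^\ell|E_i|>100B$. For fixed $s,i$, the probabilities $p_\ell$ of the big triples sum to at most $d|E_i|/(100B)$. So with probability at least $0.99$, $S$ vanishes on all big triples.

Let $Y_\ell$ be the contribution of the other triples to $2^\ell N_\ell$. Then $\E Y_\ell\le B/2$, and
\[
\sum_\ell\mathrm{Var}(Y_\ell)\le\frac{md}2\sum_i|E_i|\sum_{\ell:\,2^\ell|E_i|\le100B}2^\ell|E_i|\le100B^2.
\]
By Chebyshev's inequality and a union bound, some $Y_\ell$ exceeds $101B$ with probability at most $0.01$.\qed
\end{proof}

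A \emph{part} of $S$ is a matrix $S'$ obtained by setting some entries of $S$ to zero. At all times $Z=S'A$ on the retained levels, for some part $S'$. On $\mathcal E$, every part satisfies
\begin{equation}\label{eq:part}
|(S'E)[\ell]|\le101\,md\,2^{\ls-\ell}\quad\text{for all }\ell.
\end{equation}
So no union bound over the stream is needed.

We now describe the guess that works. Choose the rows of $P$ greedily: $P_a$ minimises $|yV^\star|$ over all $y\in\F_2^q$ outside the span of $P_1,\dots,P_{a-1}$. Put $\tilde V=PV^\star$, $\tilde U=UP^{-1}$ and $\omega_a=|\tilde V_a|$. Then $A=\tilde U\tilde V+E$, and by the greedy choice
\begin{equation}\label{eq:greedy}
|y\tilde V|\ge\omega_a\quad\text{whenever }y_a=1.
\end{equation}
Let $f_a$ be the largest integer in $(\ls,L]$ satisfying
\begin{equation}\label{eq:floor}
\omega_a2^{f_a}\le\delta^3d\,2^{\ls}/q,
\end{equation}
and let $f_a=\ls$ if there is none. Note that $P$ and $f$ do not depend on $S$.

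\begin{lemma}\label{lem:guess}
Assume $\mathcal E$. Let $S'$ be a part of $S$, and suppose that $S'A=HW+F$ on the levels above $\ls$, where $H$ has at most $q+1$ columns and $F$ is $\ls$-sparse. Then there is an $\ls$-guess $(P,f,\Gamma)$ for $H$, with $P,f$ as above, such that each $\Gamma^a$ agrees with $S'\tilde U^a$ on all levels above $f_a$.
\end{lemma}
\begin{proof}
Fix $a$ and restrict all matrices to the levels $\ell>f_a+w$. We may assume that such levels exist. It suffices to show that $S'\tilde U^a$ then lies in the column span of $H$. We have
\begin{equation}\label{eq:two}
HW+S'\tilde U\tilde V=F+S'E.
\end{equation}
By (b) and (\ref{eq:part}), every row on the right has weight at most
\[
2\beta m^3d\,2^{\ls-(f_a+1+w)}\le\frac{\delta^3d\,2^{\ls}}{q(q+2)\,2^{f_a+1}}<\frac{\omega_a}{q+2}.
\]
The last step holds because $f_a+1$ violates (\ref{eq:floor}).

Suppose $S'\tilde U^a$ is not in the column span of $H$. Then $(0,\dots,0,1)$ is in the row span of $[\,H\mid S'\tilde U^a\,]$. This matrix has rank at most $q+2$, so that vector is a sum of at most $q+2$ of its rows. Add the same rows of (\ref{eq:two}). On the left, $HW$ cancels and we get $y\tilde V$ with $y_a=1$. On the right we get a vector of weight less than $\omega_a$. This contradicts (\ref{eq:greedy}).\qed
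\end{proof}

\begin{lemma}\label{lem:level}
On $\mathcal E$, the threshold $\lambda$ never exceeds $\ls$.
\end{lemma}
\begin{proof}
Suppose line (4) is reached with $\lambda=\ls$. We show that the guess of Lemma~\ref{lem:guess} passes the test in line (6). Let
\[
F^\star=Z+\Gamma PV^\star=S'E+(S'\tilde U+\Gamma)\tilde V.
\]
At a level $\ell>\lambda$, column $a$ of $S'\tilde U+\Gamma$ vanishes unless $f_a\ge\ell$. In that case (\ref{eq:floor}) gives $\omega_a\le d\,2^{\lambda-\ell}/q$. Together with (\ref{eq:part}), this yields
\begin{equation}\label{eq:Fstar}
|F^\star[\ell]|\le102\,md\,2^{\lambda-\ell}.
\end{equation}
Line (5) ensures that $\nu_\lambda((F')^j)\le\nu_\lambda((F^\star)^j)$ for every $j$. Therefore $\sum_j\nu_\lambda((F')^j)\le102\,md\sum_{t\ge1}2^{-t/2}\le\beta md$, which is (a).

For (b), suppose $(F')^j$ is non-zero at level $\ell$. Then $(F^\star)^j$ is non-zero. If $t$ is its highest non-zero level, then
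\[
2^{(\ell-\lambda)/2}\le\nu_\lambda((F^\star)^j)\le4m\,2^{(t-\lambda)/2},
\]
so $2^t\ge2^\ell/(16m^2)$. Summing (\ref{eq:Fstar}) over such $t$ shows that there are at most $102\cdot32\,m^3d\,2^{\lambda-\ell}\le\beta m^3d\,2^{\lambda-\ell}$ such columns $j$.\qed
\end{proof}

Let $g(b)=\max(\{\ls\}\cup\{f_a:(Pb)_a=1\})$ with the above $P,f$. For every $S$, define $\hat V$ by
\[
\hat V^j=\arg\min_{b\in Q_j}\bar h_{g(b)}\big(S(A^j+Ub)\big).
\]

\begin{lemma}\label{lem:cost}
On $\mathcal E$, the matrix $\hat V$ is listed. Moreover, without any conditioning, $\E|A+U\hat V|\le\Delta+O(\delta)\max(1,\Delta)$.
\end{lemma}
\begin{proof}
On $\mathcal E$, line (8) tries $\mu=\ls$, by Lemma~\ref{lem:level}. It therefore tries the guess of Lemma~\ref{lem:guess} for $S'=S$ and $H=G$. For this guess, $\Gamma Pb=S\tilde UPb=SUb$ on the levels above $g(b)$. So line (9) produces $\hat V$.

For the cost, fix $j$. Let $u(b)=d|A^j+Ub|$, $b^\star=(V^\star)^j$ and $g_j=g(b^\star)$. Put $e_j=2^{g_j}/\delta^2$ if $g_j>\ls$, and $e_j=0$ otherwise. Row $a$ of $\tilde V$ has $\omega_a$ ones, so (\ref{eq:floor}) gives
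\begin{equation}\label{eq:ej}
\sum_je_j\le\delta^{-2}\sum_{a:f_a>\ls}\omega_a2^{f_a}\le\delta d\,2^{\ls}.
\end{equation}
In particular $u(b^\star)+e_j\le nd+2nd^2\le2^L$.

Let $\xi$ be the largest deviation $|\bar h_t(S(A^j+Ub))-\phi_t(u(b))|$ over the pairs $(t,b)$ in $(\{\ls\}\times Q_j)\cup\{(g_j,b^\star)\}$. Apply Lemma~\ref{lem:height}(i) with $\pm\theta$, where $\theta=\sqrt{\rho m}$. For large $C_0$ we have $44\le\theta\le cm$. We get $\E e^{\theta\xi}\le2(2^\rho+1)e^{C\rho}=e^{O(\rho)}$. By Jensen's inequality,
\begin{equation}\label{eq:xi}
\E e^{44\xi}\le e^{O(\rho/\theta)}=1+O(\delta).
\end{equation}
Write $\hat b=\hat V^j$. Raising the floor cannot lower a height, so
\begin{align*}
\phi_{\ls}(u(\hat b))-\xi&\le\bar h_{g(\hat b)}(S(A^j+U\hat b))\le\bar h_{g_j}(S(A^j+Ub^\star))\\
&\le\phi_{g_j}(u(b^\star))+\xi\le\phi_{\ls}(u(b^\star)+e_j)+8\delta+\xi.
\end{align*}
The last step is Lemma~\ref{lem:height}(iii), and is trivial if $g_j=\ls$. Now Lemma~\ref{lem:height}(ii) and (\ref{eq:xi}) give
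\[
2^{\ls}+\E\,u(\hat b)\le(1+O(\delta))\big(2^{\ls}+d|E^j|+e_j\big).
\]
Sum over $j$, divide by $d$, and use (\ref{eq:ej}) and $2^{\ls}\le2\max(1,\Delta)$.\qed
\end{proof}

It remains to generate $S$ from a short seed. We use the following result.

\begin{theorem}[Nisan~\cite{nisan}]\label{thm:nisan}
For $N\le2^s$ there is a generator of $N$ bits with seed length $O(s\log N)$, each of whose output bits is computable in time $\poly(s)$, with the following property. For any branching program of width $2^s$ that reads the bits once and in order, the distribution of the final state is within total variation distance $2^{-s}$ of its distribution on uniform bits.
\end{theorem}

The event $\mathcal E$ is a function of the counters $N_\ell$, and $|A^j+U\hat V^j|\in[0,n]$ is a function of $(SA^j,SU)$. With $A,U,E$ hard-wired, each of these is computed by reading $S$ once with $\poly(q,m,L)$ bits of state. Round the $p_\ell$ to $O(\log(ndm))$ bits and apply Theorem~\ref{thm:nisan}, so that each of these distributions moves by at most $\delta/(100nd)$. The seed has $\poly(q,m,L)$ bits. Now $\pr[\mathcal E]\ge0.97$, and the expectation in Lemma~\ref{lem:cost} grows by at most $\delta$. The consequences of $\mathcal E$ were deterministic and are unaffected.

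The excess $|A+U\hat V|-\Delta$ is a non-negative integer. By Markov's inequality, for large $C_0$ it is at most $\eps\max(1,\Delta)$ with probability at least $0.95$. If $\Delta=0$, this makes the excess zero. Theorem~\ref{thm:list} follows.

\section{Choosing from the list (Proof of Theorems~\ref{thm:means} and~\ref{thm:rank})}\label{sec:select}

The sketches in this section are independent of $S$, so we may treat the list as fixed. For general relations we combine two known results.

\begin{theorem}[\cite{cw} and \cite{chen}]\label{thm:tools}
(i) Let $\Pi$ be a $p\times d$ matrix of $\Theta(\log(1/\eta))$-wise independent uniform signs, where $p=\Theta(\eps^{-2}\log(1/\eta))$. Then each fixed $x\in\mathbb R^d$ satisfies $\|\Pi x\|_2^2=(1\pm\eps)p\|x\|_2^2$ with probability at least $1-\eta$.

(ii) There is a one-pass algorithm that reads $n$ points of $\{-d,\dots,d\}^p$ with $\poly(k,p,1/\eps,\log nd)$ bits and time per point. With probability at least $0.99$, it outputs a weighted set that preserves the $k$-means cost of every $k$ centers in $\mathbb R^p$ within a factor $1\pm\eps$.
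\end{theorem}

\begin{proof}[of Theorem~\ref{thm:means} and Theorem~\ref{thm:rank}(i)]
Run {\tt GoodFactors} with $q=k$ and $Q_j=R_j$ on the matrix $A$ whose rows are the points. Let $U$ be the indicator matrix of an optimal clustering. The rows of a feasible $V$ are centers that satisfy the relations and cost at most $|A+UV|$. The minimum of $|A+UV|$ is the optimum. So with probability at least $0.9$ the list contains a $(1+\eps)$-approximate solution.

In the same pass, feed the points $\Pi x$ to the algorithm of Theorem~\ref{thm:tools}(ii), with $\eta=1/(100nk\Lambda(k,\rho))$. Both $p$ and the seed length of $\Pi$ are $\poly(k,1/\eps,\log nd)$. On binary vectors $\ham(x,c)=\|x-c\|_2^2$. So with probability at least $0.99$, $\Pi$ preserves the distance from every point to every listed center. For each listed solution, compute $\Pi c_1,\dots,\Pi c_k$ in one scan of its columns, evaluate their cost on the weighted set, and keep the best solution so far. With probability at least $0.88$ the result is $(1+O(\eps))$-approximate. Rescaling $\eps$ proves Theorem~\ref{thm:means}.

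Theorem~\ref{thm:rank}(i) follows from (\ref{eq:reduction}). Once $V$ is known, the best $U_i$ is found from $A_i$ by trying all $2^r$ choices.\qed
\end{proof}

Over $\F_2$ we cannot afford a coreset for $2^r$ centers. We use instead that the distance to a subspace is subadditive, and estimate the cost one scale at a time by subsampling, in the spirit of Indyk and Woodruff~\cite{iw}. From here on, notation is local to each proof or section.

\begin{lemma}\label{lem:value}
There is a random $\F_2$-linear sketch of $A$ that takes $\poly(r,1/\eps,\log(nd/\eta))$ bits, seed included, with the following property. For each fixed $V\in\F_2^{r\times d}$, it gives a $(1\pm\eps)$-estimate of $W=\min_U|A+UV|$ with probability at least $1-\eta$. A row update or a query takes time $2^rd\cdot\poly(r,1/\eps,\log(nd/\eta))$.
\end{lemma}
\begin{proof}
Let $\|x\|=\min_{u\in\F_2^r}|x+uV|$ and $\alpha_i=\|A_i\|$. Then $W=\sum_i\alpha_i$ and $\big|\|x+y\|-\|x\|\big|\le\|y\|$. Let $\kappa$ be a power of two that is a small enough constant times $(\eps/\log nd)^2$. Put $\psi_t(x)=\min(x,2t)-\min(x,t)$. Let $B\in[1,2nd]$ be a power of two, and suppose for now that $W\le B$. As $t$ runs over the powers of two in $[\kappa,B)$, we have $\sum_t\psi_t(\alpha_i)=\alpha_i-\min(\alpha_i,\kappa)$. Since the $\alpha_i$ are integers, $\sum_t\sum_i\psi_t(\alpha_i)=(1\pm\kappa)W$.

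Fix $t$. Sample each row with probability $p=\kappa^3t/B$, and let $y$ be the sum of the sampled rows. Let $N$ count the sampled rows with $\alpha_i>\kappa t$, and let $\Sigma$ be the sum of $\alpha_i$ over the other sampled rows. The function $\psi_t$ is $1$-Lipschitz, vanishes on $[0,t]$, and lies in $[0,t]$. The cases $N=0$, $N=1$ and $N\ge2$ give the three terms of the bound
\[
\Big|\psi_t(\|y\|)-\sum_{i\text{ sampled}}\psi_t(\alpha_i)\Big|\le\Sigma^2/t+N\Sigma+tN(N-1).
\]
Here $N$ and $\Sigma$ are independent. Moreover $\E\Sigma\le pW\le\kappa^3t$, $\E\Sigma^2\le\kappa t\,pW+(pW)^2$, $\E N\le pW/(\kappa t)\le\kappa^2$, and $\E[N(N-1)]\le(\E N)^2$. So the right side has mean at most $4\kappa pW$.

Thus $\psi_t(\|y\|)/p$ lies in $[0,B/\kappa^3]$ and has mean $\sum_i\psi_t(\alpha_i)\pm4\kappa B$. By Hoeffding's inequality, the average of $O(\kappa^{-8}\log(1/\eta'))$ independent copies is within $\kappa B$ of this mean with probability $1-\eta'$. Using a $(1\pm\kappa^4)$-estimate of $\|y\|$ changes each copy by at most $4\kappa^4t/p=4\kappa B$. Summing over $t$, we obtain an estimate $\hat W_B$ with error $O(\kappa\log(nd/\kappa))B\le\eps B/10$.

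Keep such samples for every $B$ and $t$. To answer a query, start with the largest $B$, which is at least $nd\ge W$. If $\hat W_B\ge B/4$, then $W\ge B/5$ and we output $\hat W_B$. Otherwise $W\le B/2$ and we halve $B$. If $B$ drops below $1$, then $W=0$.

We do not store $y$ itself, only $Ty$. Here $T$ is distributed like $S$, with $d$ columns and $O(\kappa^{-8}\log(1/\eta'))$ repetitions. For fixed $x$, Lemma~\ref{lem:height}(i) gives $|\bar h_0(Tx)-\phi_0(d|x|)|\le\kappa^4/100$ with probability $1-\eta'$. In that case, by Lemma~\ref{lem:height}(ii), the integer $v\in[0,d]$ with $\phi_0(dv)$ closest to $\bar h_0(Tx)$ is $(1\pm\kappa^4)|x|$. By linearity we can apply this to all $2^r$ vectors $x=y+uV$, and the minimum is a $(1\pm\kappa^4)$-estimate of $\|y\|$. Taking $\log(1/\eta')=O(r+\log(nd/(\eps\eta)))$ covers all union bounds.

Finally, $Tx$ for a fixed $x$ is computed by a small-width program that reads $T$ once. For fixed $T$, the whole sketch is computed by a small-width program that reads the sampling bits once. Two independent applications of Theorem~\ref{thm:nisan} give the short seed.\qed
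\end{proof}

\begin{proof}[of Theorem~\ref{thm:rank}(ii) and (iii)]
For (ii), run {\tt GoodFactors} with $q=\rho=r$ and $Q_j=\F_2^r$, and apply Theorem~\ref{thm:list} to an optimal $U$. Select from the list by Lemma~\ref{lem:value} with $\eta=1/(100\Lambda(r,r))$, and rescale $\eps$.

For (iii), maintain $SA$ uncompressed, in $mLd$ bits, together with the sketch of Lemma~\ref{lem:value}. Both are linear in $A$. After the stream, run {\tt GoodFactors} on the $mL$ rows of $SA$. That is, in line (3) replace $A_i$ by row $(s,\ell)$ of $SA$ and $S^i$ by the unit vector at $(s,\ell)$. At all times $Z=S'A$ for a part $S'$ of $S$, and at the end $S'=S$. So Section~\ref{sec:analysis} applies unchanged.\qed
\end{proof}

\section{Lower bounds (Proof of Theorem~\ref{thm:lower})}\label{sec:lower}

We treat the two problems of part (i) together. Centers are indexed by a label set $\mathcal I$. For $\rho$-means, $\mathcal I=[\rho]$. For rank $\rho$, $\mathcal I=\F_2^\rho$, the centers depend linearly on their labels, and we identify $a\in[\rho]$ with the $a$th unit vector. In both cases centers $1,\dots,\rho$ can be chosen freely and determine the others. We write bits as signs, so that addition over $\F_2$ becomes the coordinatewise product. In the proof of (i), $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the real inner product and norm.

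Let $K$ be a large integer constant. If $\eps>K^{-4}/2$, we only need the bound $\Omega(\rho d)$. Stream $\rho$ distinct points, or a basis of a $\rho$-dimensional subspace. The optimum is zero, so a correct output identifies one of $2^{\Omega(\rho d)}$ sets or subspaces, and the bound follows.

Now let $\eps\le K^{-4}/2$. Let $h$ be the largest even integer that is at most $(K^2\eps)^{-2}$, and let $N=\rho h$. Split the columns into $d'=\lfloor d/(K+1)\rfloor$ \emph{data} columns and $D=d-d'$ \emph{tag} columns. For large $C$,
\[
K^2\le\sqrt h\le1/(K^2\eps),\qquad Kd'\le D\le2Kd',\qquad d'\ge N^3.
\]

The stream has two phases. The first consists of the rows $(T_i,X_i)$ for $i\in[N]$. Here $T\in\{\pm1\}^{N\times D}$ is uniform, and the columns of $X\in\{\pm1\}^{N\times d'}$ are independent and uniform among the vectors with sum zero.

The second phase imposes a random clustering on these rows. Let $\sigma:[N]\to[\rho]$ be a uniform partition into groups of size $h$. For $a\in[\rho]$, let $w_a$ be the coordinatewise majority of the tags $T_i$ with $\sigma(i)=a$, with ties broken by fair coins. In the rank case, extend $w_a$ linearly to all $a\in\mathcal I$. For every $a\in\mathcal I$, stream the \emph{pair} of rows $(w_a,\mathbf1)$ and $(w_a,-\mathbf1)$, each with weight $KN/|\mathcal I|$. Rows of the first phase have weight $1$. Weights are realised by repetition after scaling by $|\mathcal I|$, so $n=(2K+1)N|\mathcal I|$. We compute costs before this scaling. Any solution with tags $w_a$ shows that
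\[
OPT\le KNd'+Nd\le4KNd'.
\]

A column of $X$ can be generated by matching the rows at random and giving the two rows of each match opposite random signs. Since $\cosh(x-y)\le e^{x^2+y^2}$, we have
\begin{equation}\label{eq:mgf}
\E\,e^{\langle Z,X\rangle}\le e^{\|Z\|^2}\quad\text{for every fixed real matrix }Z.
\end{equation}

\begin{lemma}\label{lem:typical}
With probability at least $0.95$ all of the following hold.
\begin{enumerate}
\item[(i)] $\ham(w_a,w_{a'})\ge D/3$ for $a\ne a'$, and $|\langle T_i,T_{i'}\rangle|\le D/N$ for $i\ne i'$.
\item[(ii)] $\langle T_i,w_{\sigma(i)}-w_a\rangle\ge D/(4\sqrt h)$ for all $i$ and all $a\ne\sigma(i)$.
\item[(iii)] If $(y_a)_{a\in\mathcal I}$ are the data parts of a solution and $\tau:[N]\to\mathcal I$ differs from $\sigma$ in $t$ places, then $\sum_i\langle X_i,y_{\tau(i)}-y_{\sigma(i)}\rangle\le8d'\sqrt{\rho t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
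Fix $\sigma$. The tag columns are independent, and in each of them $w_1[j],\dots,w_\rho[j]$ are independent uniform signs. So $\E\,w_a[j]w_{a'}[j]=0$ for $a\ne a'$, and $\E\,T_{ij}w_a[j]=0$ for $a\ne\sigma(i)$. A sum of $h$ uniform signs has expected absolute value at least $\sqrt{h/3}$, by its second and fourth moments. By symmetry within a group, $\E\,T_{ij}w_{\sigma(i)}[j]\ge1/(2\sqrt h)$. Each of the $O(4^\rho N^2)$ inequalities in (i) and (ii) therefore fails with probability at most $2e^{-\Omega(D/N^2)}\le2e^{-\Omega(KN)}$, by Hoeffding's inequality.

In (iii), the coefficient matrix of $X$ has squared norm at most $4td'$. By (\ref{eq:mgf}), a fixed choice of $y$ and $\tau$ fails with probability at most $e^{-4\rho d'}$. There are at most $2^{\rho d'+\rho N}$ choices.\qed
\end{proof}

\begin{lemma}\label{lem:clean}
Assume Lemma~\ref{lem:typical}(i), and let $(c_a,y_a)_{a\in\mathcal I}$ be a solution of cost at most $2\,OPT$. Its centers can be relabelled, using only the solution and the $w_a$, so that $(w_a,y_a)_{a\in\mathcal I}$ is a solution whose cost is larger by at most $D\rho$.
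\end{lemma}
\begin{proof}
With tags $w_a$, each pair costs exactly $d'$ before weighting, since $D/3>d'$.

\underline{Case 1: rank $\rho$.} Let $\Delta_a$ be the distance from $w_a$ to a nearest tag $c_{\pi(a)}$, and let $\bar\Delta$ be the average of the $\Delta_a$. Linearity gives $\Delta_a\le\Delta_{a'}+\Delta_{a+a'}$. Averaging over $a'$ yields $\Delta_a\le2\bar\Delta$. The second phase costs at least $2KN\bar\Delta$, so $\bar\Delta\le4d'$ and every $\Delta_a\le8d'$.

The $w_a$ are at least $Kd'/3$ apart, so $\pi$ is a bijection, and every tag other than $c_{\pi(a)}$ is more than $17d'$ away from $w_a$. Since $c_{\pi(a)+\pi(a')}$ is within $16d'$ of $w_{a+a'}$, the map $\pi$ is linear. Relabel so that it is the identity. Pair $a$ then costs $2\Delta_a+d'$. Replacing the tags saves $2KN\bar\Delta$ in the second phase and adds at most $2N\bar\Delta$ in the first.

\underline{Case 2: $\rho$-means.} Say that a center is \emph{near} $a$ if its tag is at distance less than $D/6$ from $w_a$. A center is near at most one label. Call a label \emph{empty}, \emph{good} or \emph{crowded} according as zero, one or more centers are near it. There are at least as many empty labels as crowded ones. Relabel so that center $a$ is near $a$ for every good $a$. Put $\Delta_a=\ham(c_a,w_a)\le D$ and $\Delta=\sum_a\Delta_a$.

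A good pair costs at least $\min(2\Delta_a+d',D/6)\ge d'+\Delta_a/12$. An empty pair costs at least $D/3\ge2(d'+D/12)$, which pays for itself and for one crowded pair. So replacing the tags saves at least $Kh\Delta/12$ in the second phase.

Let $I_a$ be the set of first-phase rows served by center $a$. Lemma~\ref{lem:typical}(i) gives $\|\sum_{i\in I_a}T_i\|^2\le2D|I_a|$. The cost of the first phase therefore grows by at most
\[
\frac12\sum_a\Big\langle\sum_{i\in I_a}T_i,\,c_a-w_a\Big\rangle\le\sum_a\sqrt{2D|I_a|\Delta_a}\le\sqrt{2DN\Delta}\le D\rho+h\Delta/2.
\]
For $K\ge6$ the saving covers the last term.\qed
\end{proof}

Run the streaming algorithm and relabel its output as in Lemma~\ref{lem:clean}. If the relabelling is not defined, keep the original labels. Let $Y\in\{\pm1\}^{N\times d'}$ have rows $Y_i=y_{\sigma(i)}$. We bound $\E\langle X,Y\rangle$ from both sides.

\begin{lemma}\label{lem:corr}
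$\E\langle X,Y\rangle=\Omega(d'\rho\sqrt h)$.
\end{lemma}
\begin{proof}
Let $\Psi=\sum_j\sum_{a\in[\rho]}|\sum_{i:\sigma(i)=a}X_{ij}|$. This is the largest value of $\sum_i\langle X_i,y_{\sigma(i)}\rangle$ over all data parts, and $\langle X,Y\rangle\ge-\Psi$ always. Each inner sum has variance $h(N-h)/(N-1)\ge h/2$, and fourth moment $O(h^2)$ by (\ref{eq:mgf}). By H\"older's inequality, $\E\Psi\ge c\,d'\rho\sqrt h$ for a constant $c>0$ independent of $K$. Given $\sigma$, the columns contribute independently, with a distribution that does not depend on $\sigma$. So the standard deviation of $\Psi$ is at most $N\sqrt{d'}\le d'\rho\sqrt h/K$.

With probability at least $0.7$, the algorithm succeeds and the conclusions of Lemma~\ref{lem:typical} hold. In that case $(w_a,y_a)_a$ costs at most $(1+\eps)OPT+D\rho$. Let $\tau$ be its assignment of the first-phase rows, and let $t$ be the number of places where $\tau\ne\sigma$. Compare with the solution that has tags $w_a$, assignment $\sigma$ and data parts attaining $\Psi$. Both pay $KNd'$ in the second phase. Since $\ham(x,y)=(d-\langle x,y\rangle)/2$,
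\[
\sum_i\big(\langle T_i,w_{\tau(i)}\rangle+\langle X_i,y_{\tau(i)}\rangle\big)\ge\sum_i\langle T_i,w_{\sigma(i)}\rangle+\Psi-2\eps\,OPT-2D\rho.
\]
By Lemma~\ref{lem:typical}(ii) and (iii),
\[
\Psi-\langle X,Y\rangle\le2\eps\,OPT+2D\rho+\Big(8d'\sqrt{\rho t}-\frac{tD}{4\sqrt h}\Big)\le\frac{8+4+64}{K}\,d'\rho\sqrt h,
\]
where the bracket was maximised over $t$. Using $\langle X,Y\rangle\ge-\Psi$ on the complementary event, we get $\E\langle X,Y\rangle\ge(0.4c-77/K)\,d'\rho\sqrt h$.\qed
\end{proof}

\begin{lemma}\label{lem:info}
If the algorithm uses $s$ bits, then $\E\langle X,Y\rangle\le2\sqrt{s\rho d'}$.
\end{lemma}
\begin{proof}
Fix $T$ and the algorithm's coins. The memory state $M$ after the first phase is a function of $X$. The matrix $Y$ is a function of $M$, $\sigma$ and the tie-breaking coins. Let $\bar Y(M)$ be its average over the last two, with each column then shifted to have sum zero. The columns of $X$ have sum zero, so $\E\langle X,Y\rangle=\E\langle X,\bar Y(M)\rangle$.

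Let $z\in\mathbb R^N$ be a unit vector with sum zero. For each $a\in[\rho]$,
\[
\E_\sigma\Big(\sum_{i:\sigma(i)=a}z_i\Big)^2=\frac hN-\frac{h(h-1)}{N(N-1)}\le\frac1\rho.
\]
Every column of $Y$ is constant on the groups of $\sigma$. Hence $\langle z,\bar Y(M)^j\rangle\le\sum_a\E_\sigma|\sum_{i:\sigma(i)=a}z_i|\le\sqrt\rho$. It follows that $\|\bar Y(M)\|^2\le\rho d'$ for each of the $2^s$ states. By (\ref{eq:mgf}), for every $\theta>0$,
\[
\E\max_M\langle X,\bar Y(M)\rangle\le\frac1\theta\ln\sum_M\E\,e^{\theta\langle X,\bar Y(M)\rangle}\le\frac s\theta+\theta\rho d'.
\]
Optimising $\theta$ proves the lemma.\qed
\end{proof}

Lemmas~\ref{lem:corr} and~\ref{lem:info} give $s=\Omega(d'\rho h)=\Omega(\rho d/\eps^2)$, which is part (i).

For part (ii), return to $\{0,1\}$ notation. Let $\pi(x)=x$ for $x\ne0^r$, and let $\pi(0^r)=1^r$. Fix a surjection $y\mapsto(j(y),c(y))$ from $\{0,1\}^r$ onto $[r]\times\{0,1\}$, and define $\langle x,y\rangle=\pi(x)_{j(y)}\oplus c(y)$. Take $d=r$. Every $V$ gives at most $2^r-1$ distinct centers. For any $z\in\{0,1\}^r$, the columns $(j,z_j)$, $j\in[r]$, give every point except $z$.

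Suppose Alice holds bits $\alpha_i$ for $i\in\{0,1\}^{r-1}$, and Bob holds an index $i_0$. Alice streams the rows $(i,\alpha_i)$ and sends the memory state. Bob streams $(i,0)$ and $(i,1)$ for all $i\ne i_0$. The optimum is zero, so the only point that is not a center of a correct output is $(i_0,1-\alpha_{i_0})$. Thus Bob learns $\alpha_{i_0}$. The randomised one-way communication complexity of indexing $2^{r-1}$ bits is $\Omega(2^r)$~\cite{knr}. This completes the proof of Theorem~\ref{thm:lower}.

\section{Conclusion and open problems}

In high dimension, the one-pass space complexity is $\Theta(rd/\eps^2)$ bits for generalised binary $\ell_0$-rank-$r$ approximation and $\Theta(\rho d/\eps^2)$ bits for constrained binary $k$-means. In both cases this is $\Theta(1/\eps^2)$ times the length of the output.

We have not optimised the additive terms, so the bounds are not tight for small $d$. Our per-item time is exponential in $q$ and $1/\eps$, as in~\cite{bgjk}, whereas coresets have polynomial update time. Keeping $SA$ uncompressed, as in Theorem~\ref{thm:rank}(iii), moves all exponential work to the end of the stream but costs a factor $\log nd$ in space. We do not know whether optimal space and polynomial update time can be had together. Finally, the additive term is polynomial in $r$ over $\F_2$ and must be exponential for some inner products. This leaves a natural case open:
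\begin{quote}
\it Can $(1+\eps)$-approximate rank-$r$ factorisation over the Boolean semiring be done in one pass with $d\cdot\poly(r,1/\eps,\log nd)$ bits?
\end{quote}

\end{document}
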